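# The Shape of the Value Function in an Insurance Model with Several Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions can be the value function of Goreac's reinsurance and dividend problem, in which a solvency rule makes the number of contracts proportional to the reserve. For any positive discount factor and any claim distribution, we prove that the value function, when finite, is geometrically convex: its logarithm is a convex function of the logarithm of the reserve. It need not be concave. Together with two elementary monotonicity properties, geometric convexity describes exactly the locally uniform limits of finite value functions. We deduce that, when the value is finite, an optimal strategy never cedes more risk than a Kelly insurer with finite growth rate. We also identify the ranking of bounded lotteries on which all these companies agree.

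*Key words:* Stochastic control, dividends, reinsurance, geometric convexity, inverse problem

## 1 Preliminaries

The maximal expected discounted dividends of an insurance company, seen as a function of its reserve, play the role of a utility function. The shareholders are risk neutral, so the curvature of this function is their only reason to pay for reinsurance. It is therefore useful to know which shapes a given model can produce.

For the Brownian reserve of Jeanblanc, Shiryaev (1995),
$$dX_t=\mu\,dt+\sigma\,dW_t-dL_t,$$
where $L$ denotes the cumulative dividends, the value function is concave. It remains so in the diffusion model with reinsurance of Asmussen et al. (2000). With compound Poisson claims, as in Azcue, Muler (2005) or Mnif, Sulem (2005), concavity may be lost and band strategies may be needed. Positive results then usually rest on the claim distribution. Loeffen, Renaud (2010) obtain an optimal barrier for log-convex tails. Marciniak, Palmowski (2016) give conditions on the claim density when the premium depends on the reserve.

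Goreac (2008) lets the company hold $aX_t$ contracts, the largest number allowed by a solvency rule. Given an excess-of-loss retention level $u_t$, the reserve satisfies
$$dX_t=aX_tp(u_t)\,dt-\int_B f(aX_{t-},y\wedge u_t)\,\mu(dt\,dy)-dL_t .$$
He takes $f$ convex in the number of contracts so that the value function $V$ shares with concave utilities the inequality
$$V(\lambda x)\ge\lambda V(x),\qquad 0\le\lambda\le1. \tag{1}$$
He proves (1), monotonicity and the Lipschitz property under a lower bound on the discount factor. To our knowledge, nothing further has been published on the shape of $V$. That lower bound in fact forces $V(x)=x$ (Remark 8), and we do not impose it.

The question studied here is: *which utility functions does this model produce?* A positive function $v$ is called *geometrically convex* if $t\mapsto\log v(e^t)$ is convex (see Niculescu (2000)). Its *elasticity*
$$\eta_v(x)=\frac{xv'(x)}{v(x)}$$
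is then non decreasing. We prove that every finite value function is geometrically convex; in particular,
$$V(\sqrt{xx'})^2\le V(x)V(x'). \tag{2}$$
No condition on the claim distribution is needed, and a single claim may ruin the company. Thus the assumption made to imitate concavity yields a convexity property, which keeps the relative risk aversion below one.

We also prove a converse. A positive function on $\mathbb R_+^*$ is a locally uniform limit of finite value functions if and only if it is geometrically convex, satisfies (1), and has slope at least one. A dense family of such functions is realized exactly. One may prescribe the discount factor, the safety loadings $0<k_1<k_2$, and any bounded claim distribution with an atom at its upper end. The function $f$, the claim intensity and the solvency constant depend on the target.

Preservation of log-convexity has been studied for linear pricing equations by Ekström, Tysk (2008). Inverse problems of a related kind are treated by Boldrin, Montrucchio (1986) for optimal growth and by Hobson, Klimmek (2011) for optimal stopping. From the dividend literature we borrow the verification method, band strategies, and the formula $W(x)/W'(b)$ for the value of a barrier (see Azcue, Muler (2005) and Marciniak, Palmowski (2016)). The new step is to solve the Hamilton-Jacobi-Bellman inequality for the elasticity. This gives an operator that preserves geometric convexity.

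Section 2 contains two examples, and Section 3 sets up the model. Section 4 gives the verification result. Geometric convexity is proved in Section 5 and its converse in Section 6. The last section draws the consequences for reinsurance and for the ranking of risks.

## 2 The limits of concavity. Two counter examples

The function $v(x)=x+(x\wedge1)$ is concave and Lipschitz, vanishes at $0$, and has slope at least one. Nevertheless,
$$v(1)^2=4>3=v(1/2)\,v(2).$$
By (2), it is neither a value function nor a limit of value functions.

Consider now the continuous function given by
$$v(x)=2\sqrt x\ \text{ on }[0,1],\qquad v'(x)=1+\tfrac18(x-1)(2-x)\ \text{ on }[1,2],\qquad v'(x)=1\ \text{ on }[2,\infty).$$
It is strictly convex on $[1,3/2]$. On $[1,2]$ we have $v\ge x+1$ and $1\le v'\le 33/32$, so $\eta_v\le 11/16$ and $xv''/v'\ge-1/4$. The identity
$$\frac{x\eta_v'}{\eta_v}=1-\eta_v+\frac{xv''}{v'} \tag{3}$$
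gives $\eta_v'>0$ on $[1,2]$. Theorem 11 will show that $v$ is exactly a value function, even with claims of constant size that never ruin the company.

## 3 The insurance problem and its value function

Let $\mu$ be a Poisson random measure on $\mathbb R_+\times B$, where $B\subset\mathbb R_+^*$. Its compensator is $\beta\,dt\,G(dy)$, with $\beta>0$ and $G$ a probability measure. We use the completed natural filtration, and $Y$ denotes a random variable with law $G$.

**Assumption 1 (A1)** The function $f:\mathbb R_+^2\to\mathbb R_+$ is continuous, and:

- $f(\cdot,y)$ is convex, vanishes at $0$, and is Lipschitz with a constant $K_0$ independent of $y$;
- $f(n,\cdot)$ is non decreasing and vanishes at $0$;
- $f(n,y)>0$ if $n>0$ and $y>0$.

This assumption holds throughout. Given $\zeta_0>0$ and $0\le k_1<k_2$, put $\nu=E[f(1,Y)]$, $a=1/(\zeta_0\nu)$ and
$$p(u)=(1+k_1)\beta\nu-(1+k_2)\beta E[f(1,(Y-u)^+)].$$
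Retention levels belong to the compact set $U=[\underline u,\infty]$, where $\infty$ means no reinsurance. The level $\underline u>0$ is such that
$$p(u)\ge\beta E[f(1,Y\wedge u)]\quad\text{for all }u\in U. \tag{4}$$

We write $c(u)=ap(u)$. This function is continuous, and
$$0<c(\underline u)\le c(u)\le c(\infty)=\bar c:=(1+k_1)\beta/\zeta_0 .$$
The fraction of a reserve $x>0$ left after a claim $y$ is
$$\theta(x,u,y)=\Big(1-\frac{f(ax,y\wedge u)}{x}\Big)^+ .$$
It is continuous in $(x,u)$ and non increasing in $u$. By the convexity of $f$, it is also *non increasing in $x$*. We denote its limit as $x\downarrow0$ by $\theta(0,u,y)$.

A strategy consists of a predictable $U$-valued process $u$ and an adapted, càdlàg, non decreasing process $L$ with $L_{0-}=0$. It is admissible for $x\ge0$ if the reserve
$$X_t=x+\int_0^tc(u_s)X_s\,ds-\int_0^{t+}\!\!\int_BX_{s-}\big(1-\theta(X_{s-},u_s,y)\big)\mu(ds\,dy)-L_t$$
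stays non negative. By Gronwall's inequality, $X_t\le xe^{\bar ct}$ and $0$ is absorbing, so nothing is paid after ruin. For an arbitrary $r>0$, we set
$$J(x,u,L)=E\Big[\int_{[0,\infty)}e^{-rt}dL_t\Big],\qquad V(x)=\sup_{(u,L)\text{ admissible}}J(x,u,L).$$

**Remark 2** This is the model of Goreac (2008), with the following conventions. The retention is fixed before a claim is seen, and dividends are paid from what remains after it, as his variational inequality presupposes. A ruinous claim sends the reserve to $0$ rather than below, which does not change $J$. He also asks that $f$ be uniformly continuous. We read this as continuity, because $f(n,y)-f(n,0)\ge nf(1,y)$ for $n\ge1$ rules out global uniform continuity. His condition $aK_0\le1$ is not required here, but it holds in all the models we construct.

For $0\le x\le M$, let $V_M(x)$ be the supremum of $J$ over the admissible strategies that keep $X\le M$.

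**Proposition 3** *For every $x\ge0$, $V_M(x)\uparrow V(x)$ as $M\to\infty$.*

**PROOF.** The quantity $V_M(x)$ is non decreasing in $M$ and at most $V(x)$. Follow an admissible strategy up to time $T$, then pay out the whole reserve. This gives $V_M(x)\ge E[\int_{[0,T]}e^{-rt}dL_t]$ for $M\ge xe^{\bar cT}$. Let $M\to\infty$, then $T\to\infty$. ∎

**Definition 4** We denote by $\mathcal V$ the set of functions $v:\mathbb R_+^*\to\mathbb R_+^*$ such that

(i) $v(x)-x$ is non decreasing;

(ii) $v(x)/x$ is non increasing;

(iii) $v$ is geometrically convex.

Such functions satisfy $v(x)\ge x$, and $\mathcal V$ is closed under finite pointwise limits. Geometric convexity is preserved by finite-valued suprema and, by Hölder's inequality, by sums and mixtures. At a point of non differentiability, $\eta_v$ is defined with the left derivative.

## 4 Hamilton Jacobi Bellman Inequality and Elasticity

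Let $v$ be continuous and non decreasing on $[0,M]$, with $v(0)=0$ and $v>0$ elsewhere. The Hamiltonian of the problem is $H=\max_{u\in U}H^u$, where
$$H^u(x,v,q)=-rv(x)+c(u)xq+\beta E\big[v(x\theta(x,u,Y))-v(x)\big].$$
For $0<x\le M$, we introduce
$$\phi_v(x)=\min_{u\in U}\frac1{c(u)}\Big(r+\beta-\beta E\Big[\frac{v(x\theta(x,u,Y))}{v(x)}\Big]\Big). \tag{5}$$
Then $H(x,v,q)$ has the sign of $xq/v(x)-\phi_v(x)$. Thus $\phi_v$ is the elasticity at which the Hamiltonian vanishes.

The expression minimized in (5) is continuous in $(x,u)$. Hence $\phi_v$ is continuous, and the largest minimizer $u^*(x)$ is upper semi-continuous, so Borel. Moreover, $r/\bar c\le\phi_v\le(r+\beta)/\bar c$. We put $D_v(0,u)=0$ and
$$D_v(x,u)=(r+\beta)v(x)-\beta E[v(x\theta(x,u,Y))]-c(u)\phi_v(x)v(x).$$
For $x>0$, this quantity is non negative and vanishes exactly at the minimizers in (5).

**Lemma 5** *Suppose, in addition, that $v$ is locally Lipschitz on $(0,M]$ and*
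$$1\le v'(z)\le\frac{\phi_v(z)v(z)}z\quad\text{for a.e. }z. \tag{6}$$
*If $x\le M$ and an admissible strategy keeps $X\le M$ on $[0,T]$, then*
$$E\Big[e^{-rT}v(X_T)+\int_{[0,T]}e^{-rt}dL_t+\int_0^Te^{-rt}D_v(X_t,u_t)\,dt\Big]\le v(x). \tag{7}$$
*In particular, $V_M\le v$.*

**PROOF.** The function $\Phi=\phi_vv$, with $\Phi(0)=0$, is continuous, and $\Phi(z)\ge z$. Extend $v$ and $\Phi$ beyond $M$ with slope one. Then $1\le v'(z)\le\Phi(z)/z$ a.e. on $\mathbb R_+^*$. The function $v_\delta(z)=\delta^{-1}\int_z^{z+\delta}v$ belongs to $C^1(\mathbb R_+)$ and satisfies
$$v_\delta'\ge1,\qquad zv_\delta'(z)\le\Phi_\delta(z):=\max_{[z,z+\delta]}\Phi .$$

Apply the change of variables formula to $e^{-rt}v_\delta(X_t)$, counting a claim before any simultaneous dividend. Each dividend lowers $v_\delta(X)$ by at least its amount. After compensating the claims, we get
$$\begin{aligned}&E\Big[e^{-rT}v_\delta(X_T)+\int_{[0,T]}e^{-rt}dL_t\Big]-v_\delta(x)\\&\quad\le E\int_0^Te^{-rt}\Big(c(u_t)\Phi_\delta(X_t)-(r+\beta)v_\delta(X_t)+\beta\int_Bv_\delta(X_t\theta(X_t,u_t,y))G(dy)\Big)dt .\end{aligned}$$
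As $\delta\to0$, we have $v_\delta\to v$ and $\Phi_\delta\to\Phi$ uniformly on $[0,M]$, which proves (7). Letting $T\to\infty$ gives $V_M\le v$. ∎

**Proposition 6** *Let $v$ be as in Lemma 5. Suppose that there is a Borel map $b:(0,M]\to(0,M]$ such that, for every $x$ and with $b=b(x)$:*

- *$\phi_v(b)v(b)=b$;*
- *$\eta_v=\phi_v$ on $(x,b)$ if $x<b$;*
- *$v'=1$ on $(b,x)$ if $b<x$.*

*Then $v=V_M$, and the supremum defining $V_M$ is attained.*

**PROOF.** We use the retention $u_t=u^*(X_{t-})$, with $u^*(0)$ arbitrary. At time $0$ and after each claim, if the reserve is $z>0$, we proceed as follows until the next claim.

If $z\ge b(z)$, we pay $z-b(z)$ at once. If $z<b(z)$, we pay nothing until the reserve reaches $b(z)$; the path is the inverse of $z'\mapsto\int_z^{z'}ds/(c(u^*(s))s)$. Once the reserve is at $b(z)$, we keep it there by paying out the premiums.

This strategy is admissible and keeps $X\le M$. Each lump sum lowers $v(X)$ by exactly its amount. Between claims, the hypotheses give
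$$dv(X_t)+dL_t=c(u_t)\phi_v(X_t)v(X_t)\,dt .$$
Hence (7) is an equality, and $D_v(X_t,u_t)=0$ for a.e. $t$. Since $v$ is bounded, letting $T\to\infty$ gives $J=v(x)$. Lemma 5 completes the proof. ∎

## 5 The Convexity Theorem

For $q>0$, let
$$\kappa(q)=\sup_{u\in U}\big\{c(u)q+\beta E[\theta(0,u,Y)^q]-\beta\big\}.$$
This function is convex, and $\bar cq-\beta\le\kappa(q)\le\bar cq$. Therefore $\kappa(q)=r$ has a unique positive root $q^*$, with $\kappa<r$ before it and $\kappa>r$ after it. We set $\gamma=q^*\wedge1$.

**Theorem 7** *Assume (A1) and let $r>0$. Either $V=\infty$ on $\mathbb R_+^*$, or $V\in\mathcal V$. In the second case, $\eta_V$ is non decreasing with values in $[\gamma,1]$, we have $\eta_V(0+)=\gamma$, and $V$ satisfies (6) on $\mathbb R_+^*$.*

**PROOF.** Fix $M>0$ and put $\gamma_0=(r/\bar c)\wedge1$. Let $\mathcal K$ be the set of $v\in C[0,M]$ that are geometrically convex on $(0,M]$ and satisfy
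$$v(x)/x\ \text{ non increasing},\qquad v(x)/x^{\gamma_0}\ \text{ non decreasing},\qquad M\le v(M)\le M/\gamma_0 .$$
These functions vanish at $0$ and satisfy $v(x)\ge x$. The set $\mathcal K$ is closed and convex, and contains the identity. For $v\in\mathcal K$ and $x<x'$,
$$0\le v(x')-v(x)\le v(x')\frac{x'-x}{x'}\le\frac M{\gamma_0}\Big(\frac{x'-x}M\Big)^{\gamma_0}.$$
Thus $\mathcal K$ is compact, and its elements are locally Lipschitz on $(0,M]$.

**(a)** *An operator on $\mathcal K$.* Let $v\in\mathcal K$ and $0<x<x'\le M$. Put $\lambda=\theta(x,u,y)$ and $\lambda'=\theta(x',u,y)$, so that $\lambda'\le\lambda\le1$. Monotonicity and then geometric convexity give
$$\frac{v(\lambda'x')}{v(x')}\le\frac{v(\lambda x')}{v(x')}\le\frac{v(\lambda x)}{v(x)}. \tag{8}$$
By (5), $\phi_v$ is non decreasing. Let $\psi=\phi_v\wedge1$, which takes its values in $[\gamma_0,1]$. For $0<b\le M$, define
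$$w_b(x)=\begin{cases}\dfrac b{\psi(b)}\exp\Big(-\displaystyle\int_x^b\frac{\psi(z)}z\,dz\Big),&0\le x\le b,\\[3mm] x-b+\dfrac b{\psi(b)},&b\le x\le M.\end{cases}$$

Put $d=b/\psi(b)-b$, so that $0\le d\le M/\gamma_0-M$. The elasticity of $w_b$ is $\psi(x)$ for $x\le b$ and $x/(x+d)$ for $x\ge b$. Both expressions are non decreasing, and they agree at $b$. Hence $w_b$ is $C^1$ on $(0,M]$ and belongs to $\mathcal K$. It follows that
$$\mathcal Tv:=\sup_{0<b\le M}w_b\in\mathcal K .$$

The operator $\mathcal T$ is continuous. Indeed, let $v_n\to v$ in $\mathcal K$ and $0<\delta\le x$. The corresponding functions $\psi_n$ converge to $\psi$ uniformly on $[\delta,M]$. So $w_{n,b}(x)\to w_b(x)$ uniformly in $b\in[\delta,M]$. For $b<\delta$, both numbers lie in $[x,x+\delta/\gamma_0]$. Hence $\mathcal Tv_n\to\mathcal Tv$ pointwise, and uniformly by equicontinuity.

Schauder's fixed point theorem now provides $v\in\mathcal K$ with $v=\mathcal Tv$.

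**(b)** *The fixed point is $V_M$.* The map $(b,x)\mapsto w_b(x)$ is continuous on $(0,M]^2$. For fixed $x>0$, it is at least $x$ and tends to $x$ as $b\to0$. So the supremum over $b$ is attained.

Suppose that $v$ is differentiable at $x\in(0,M)$, and let $b$ be a maximizer. Then $v'(x)=w_b'(x)$, which equals either $1$ or $\psi(x)v(x)/x$. Since also $v(x)\ge w_x(x)=x/\psi(x)$, we obtain
$$1\le v'(x)\le\frac{\psi(x)v(x)}x\quad\text{a.e.} \tag{9}$$
Thus Lemma 5 applies. If $\psi\equiv1$, then $v(x)=x$. This value is obtained by paying everything at once, so $v=V_M$.

Otherwise, let $m=\sup\{z:\psi(z)<1\}>0$. Then $\psi=\phi_v$ on $(0,m]$, and $w_b=w_m$ for $b\ge m$. Let $b=b(x)$ be the largest maximizer in $(0,m]$. It is upper semi-continuous in $x$, hence Borel. We claim that $v=w_b$ between $x$ and $b$.

- If $x<b$, then $v/w_b$ is non increasing on $[x,b]$ by (9). It is at least $1$, and equals $1$ at $x$.
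- If $b<x$, then $v-w_b$ is non decreasing on $[b,x]$ by (9). It is non negative, and vanishes at $x$.

The claim follows. In particular, $v(b)=b/\phi_v(b)$, and Proposition 6 gives $v=V_M$.

**(c)** *The elasticity at zero.* Let $q=\eta_v(0+)$. Every $w_b(x)/x^{\psi(0+)}$ is non decreasing, so $q\ge\psi(0+)$. By (9), equality holds.

For $0\le\lambda\le1$, we have $\lambda^{\eta_v(x)}\le v(\lambda x)/v(x)\le\lambda^q$. Together with (8), this shows that $v(x\theta(x,u,y))/v(x)$ increases to $\theta(0,u,y)^q$ as $x\downarrow0$. Exchanging the infima over $x$ and $u$, we find
$$\phi_v(0+)=\inf_{u\in U}\frac{r+\beta-\beta E[\theta(0,u,Y)^q]}{c(u)} .$$
Since $c$ lies between two positive constants, $\phi_v(0+)-q$ has the sign of $r-\kappa(q)$. But $q=\phi_v(0+)\wedge1$. So either $q<1$ and $\kappa(q)=r$, or $q=1$ and $\kappa(1)\le r$. In both cases, $q=\gamma$.

**(d)** *The limit $M\to\infty$.* We have proved that $V_M$ is geometrically convex, that $V_M(x)-x$ is non decreasing, and that
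$$\lambda V_M(x)\le V_M(\lambda x)\le\lambda^\gamma V_M(x),\qquad0\le\lambda\le1 .$$
By Proposition 3, $V$ is either infinite on all of $\mathbb R_+^*$, or finite and has the same three properties.

In the finite case, $V_1(x)\le V(x)\le V(1)x^\gamma$ for $x\le1$. Using (c), we get
$$\eta_V(0+)=\lim_{x\downarrow0}\frac{\log V(x)}{\log x}=\gamma .$$
Moreover, $V$ is continuous on $\mathbb R_+$, so $V_M\to V$ uniformly on compact sets by Dini's theorem. Hence $\phi_{V_M}\to\phi_V$ locally uniformly on $\mathbb R_+^*$. Passing to the limit in
$$\log\frac{V_M(x')}{V_M(x)}\le\int_x^{x'}\frac{\phi_{V_M}(z)}z\,dz,\qquad 0<x<x',$$
gives the upper bound in (6). The lower bound holds because $V(x)-x$ is non decreasing. ∎

**Remark 8** If $\kappa(1)\le r$, then $\gamma=1$, so $\psi\equiv1$ in the proof and $V(x)=x$. Otherwise, $\gamma<1$ and $V(x)/x\to\infty$ as $x\downarrow0$. Hence $V$ is Lipschitz on $\mathbb R_+$ if and only if immediate liquidation is always optimal. This is the case under Assumption (A2) of Goreac (2008), which reads $r>2\bar c$.

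## 6 The Realization Theorem

In this section the following data are prescribed.

**Assumption 9 (B)** We have $r>0$ and $0<k_1<k_2$. The law $G$ is concentrated on some interval $(0,\bar y]$, and $G(\{\bar y\})>0$. The level $\underline u\in(0,\bar y)$ is the root of
$$(k_1-k_2)E[Y]+k_2E[Y\wedge\underline u]=0 .$$

This covers claims of constant size and claims capped by a policy limit. When $f(1,\cdot)$ is linear on $[0,\bar y]$, as it will be below, $\underline u$ is the smallest level satisfying (4).

**Definition 10** A function $v\in C(\mathbb R_+)\cap C^1(\mathbb R_+^*)$ is *regular* if $v'\ge1$ and there are $0<x_0<x_1$ and $0<\gamma<1$ such that:

- $v(x)=v(x_0)(x/x_0)^\gamma$ on $[0,x_0]$;
- the restriction of $v$ to $[x_0,x_1]$ is $C^2$, with $\eta_v'>0$ on this closed interval;
- $v'=1$ on $[x_1,\infty)$.

**Theorem 11** *Assume (B) and let $v$ be regular. There exist $\beta>0$, $\zeta_0>0$ and a function $f$ satisfying (A1), (4) and $aK_0<1$, for which $V=v$. In this model, $f(1,\cdot)$ is linear on $[0,\bar y]$, $f(n,\cdot)$ is strictly increasing for $n>0$, and the dividend barrier $x_1$ is optimal.*

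**PROOF.** The claims will be proportional to the reserve up to a capacity, and will grow faster beyond it. The capacity decreases with the retained claim. It is chosen so that, on $[x_0,x_1]$, the best retention is the one whose capacity equals the current reserve.

We write $\eta=\eta_v$ and use a small parameter $\varepsilon>0$. All retentions above $\bar y$ are equivalent, so we consider only $u\in[\underline u,\bar y]$.

**(a)** *The capacity.* For $x>0$ and $0\le s\le\bar y$, let
$$Q(x,s)=\frac{v'(x(1-\varepsilon s))}{v'(x)}=\exp\Big(-\int_{x(1-\varepsilon s)}^x\frac{\rho(z)}z\,dz\Big),\qquad\rho(z)=\frac{zv''(z)}{v'(z)} .$$
The function $\rho$ is bounded and equals $\gamma-1$ on $(0,x_0)$. On $(x_0,x_1)$ it is uniformly continuous and, by (3), larger than $\gamma-1$. Hence $Q\to1$ uniformly as $\varepsilon\to0$, and $Q$ does not depend on $x$ for $x\le x_0$.

For each $s$ and all but finitely many $x$,
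$$x\,\partial_xQ(x,s)=Q(x,s)\big(\rho(x(1-\varepsilon s))-\rho(x)\big). \tag{10}$$
The right-hand side is bounded, uniformly for small $\varepsilon$. Its positive part tends to $0$ uniformly in $s$ and in $x\in(x_0,x_1)$. Indeed, the bracket is negative when $x(1-\varepsilon s)<x_0$, and otherwise we use the uniform continuity of $\rho$.

Define
$$S(x,u)=(k_1-k_2)E[Y]+\int_0^uP(Y>s)\big(1+k_2-Q(x,s)\big)ds,$$
$$\Lambda=\frac r{\gamma S(x_0,\bar y)},\qquad\Psi(x,u)=\Lambda S(x,u)-\frac r{\eta(x)} .$$
As $\varepsilon\to0$, $S(x,u)$ converges uniformly to $(k_1-k_2)E[Y]+k_2E[Y\wedge u]$. So $\Lambda\to r/(\gamma k_1E[Y])>0$. For all small $\varepsilon$, the continuous function $\Psi$ has the following properties.

1. It is strictly increasing in $u$, because $Q<1+k_2$.
2. It does not depend on $x$ for $x\le x_0$. It is strictly increasing in $x$ on $[x_0,x_1]$, by (10) and $\min_{[x_0,x_1]}\eta'>0$.
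3. We have $\Psi(x_0,\bar y)=0$. Also $\Psi(x_1,\underline u)<0$, because $S(x_1,\underline u)\to0$.
4. There is a constant $C>0$, independent of $\varepsilon$ and $u$, such that
$$\Psi(x,u)-\Psi(z,u)\le C(1-z/x)\quad\text{for }x_0\le z\le x. \tag{11}$$

To see the last property, note that $1/\eta(x)=1+(v(x_1)-x_1)/x$ for $x\ge x_1$. With (10), this shows that $\Psi$ is bounded and Lipschitz in $\log x$, uniformly in $\varepsilon$ and $u$. It remains to use $1\wedge\log(x/z)\le2(1-z/x)$.

By properties 1–3, for $x\in[x_0,x_1]$ the equation $\Psi(x,u)=0$ has a unique root $\hat u(x)\in(\underline u,\bar y]$. The function $\hat u$ is continuous and strictly decreasing, with $\hat u(x_0)=\bar y$. Let $\xi$ be its inverse on $[\hat u(x_1),\bar y]$, and put $\xi=x_1$ on $[0,\hat u(x_1)]$. Then $\xi:[0,\bar y]\to[x_0,x_1]$ is continuous and non increasing, and
$$\Psi(\xi(u),u)\le0\quad\text{for all }u\in[\underline u,\bar y]. \tag{12}$$

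**(b)** *The model.* Choose $K$, independent of $\varepsilon$, such that for all small $\varepsilon$
$$\Lambda K\underline u\,G(\{\bar y\})\ge C\sup_{x\ge x_0}v'(x). \tag{13}$$
Then fix $\varepsilon$ so small that, in addition, $2\varepsilon\bar y(1+K)<1$. Put
$$F(x,y)=\varepsilon y\big(x+K(x-\xi(y))^+\big),\qquad0\le y\le\bar y .$$
For the unused values $y>\bar y$, put $F(x,y)=(2-\bar y/y)F(x,\bar y)$. Finally, let
$$f(n,y)=F(x_0n,y),\qquad\beta=\frac\Lambda\varepsilon,\qquad\zeta_0=\frac1{\varepsilon E[Y]} .$$

The function $f$ satisfies (A1). It is strictly increasing in $y$ for $n>0$, since $\xi$ is non increasing. Because $\xi\ge x_0$, we have $f(1,y)=\varepsilon x_0y$ on $[0,\bar y]$. Consequently, (4) holds, $a=1/x_0$, $f(ax,y)=F(x,y)$, $aK_0<1$, and
$$c(u)=\Lambda\big((k_1-k_2)E[Y]+(1+k_2)E[Y\wedge u]\big).$$

**(c)** *Verification.* Write $Y_u=Y\wedge u$. We have
$$\beta E[v(x)-v(x-\varepsilon xY_u)]=\Lambda xv'(x)\int_0^uP(Y>s)Q(x,s)\,ds .$$
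It follows that
$$\frac{H^u(x,v,v'(x))}{xv'(x)}=\Psi(x,u)-\Pi(x,u),\qquad\Pi(x,u)=\frac{\beta E\big[v(x-\varepsilon xY_u)-v(x-F(x,Y_u))\big]}{xv'(x)} .$$

If $x\le\xi(u)$, then $x\le\xi(Y_u)$ and $\Pi(x,u)=0$. Moreover, $\Psi(x,u)\le0$ by property 2 and (12). Equality holds for $u=\bar y$ when $x\le x_0$, and for $u=\hat u(x)$ when $x_0\le x\le x_1$.

If $x>\xi(u)$, we keep only the event $\{Y=\bar y\}$ in $\Pi$, whose integrand is non negative. Using $v'\ge1$, and then (13), (11) and (12), we get
$$\Pi(x,u)\ge\frac{\Lambda Ku\,G(\{\bar y\})}{v'(x)}\Big(1-\frac{\xi(u)}x\Big)\ge C\Big(1-\frac{\xi(u)}x\Big)\ge\Psi(x,u).$$

Thus $H(x,v,v'(x))\le0$ for all $x>0$, with equality on $(0,x_1]$. Equivalently, $\eta\le\phi_v$, with equality on $(0,x_1]$. Proposition 6 applies with $b\equiv x_1$ for every $M\ge x_1$, and Proposition 3 gives $V=v$. ∎

**Theorem 12** *For locally uniform convergence on $\mathbb R_+^*$, the closure of the set of finite value functions is exactly $\mathcal V$. The closure is the same if $r,k_1,k_2,G,\underline u$ are fixed as in (B) and only $f,\beta,\zeta_0$ vary, subject to (A1), (4) and $aK_0<1$.*

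**PROOF.** By Theorem 7, the closure is contained in $\mathcal V$. By Theorem 11, it suffices to approximate a given $v\in\mathcal V$ by regular functions, uniformly on an arbitrary interval $[x_0,A]\subset\mathbb R_+^*$.

Let $\chi$ be a smooth probability density supported in $[1,1+\delta]$, and set
$$w(x)=\int v(xz)\chi(z)\,dz+\delta(1+x).$$
The integral is a smooth element of $\mathcal V$ lying between $v$ and $(1+\delta)v$. Thus $w\to v$ uniformly on $[x_0,A]$ as $\delta\to0$. Moreover, $w'\ge1+\delta$ and $0<\eta_w<1$.

For $g(t)=w(e^t)$, consider the matrix $\begin{pmatrix}g&g'\\g'&g''\end{pmatrix}$. The integral contributes a positive semi-definite matrix, and the term $\delta(1+e^t)$ a positive definite one. So $gg''>g'^2$, that is, $\eta_w'>0$.

Let $\tilde\eta$ equal $\eta_w(x_0)$ on $(0,x_0]$ and $\eta_w$ on $[x_0,A]$. Continue it beyond $A$ in a $C^1$ way, with positive derivative and supremum less than $1$. Let $\tilde w$ be the function with elasticity $\tilde\eta$ that equals $w$ on $[x_0,A]$.

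On $(0,x_0]$, $\tilde w$ is a concave power, so $\tilde w'>1$ on all of $(0,A]$. Since $\sup\tilde\eta<1$, we have $\tilde w'(x)\to0$ as $x\to\infty$. Let $x_1>A$ be the first point where $\tilde w'=1$, and replace $\tilde w$ by its tangent beyond $x_1$. The resulting function is regular and equals $w$ on $[x_0,A]$. ∎

**Remark 13** When $aK_0\le1$, it is the choice of the retention that destroys concavity. For a fixed retention $u$, the map $x\mapsto x-f(ax,y\wedge u)$ is non negative and concave. A convex combination of two reserve processes is then again a reserve process. Its dividends are the combined dividends plus a non negative payment at each claim. So the value function for a fixed retention is concave.

## 7 Attitude towards risk

By (3) and Theorem 7, a finite value function satisfies
$$-\frac{xV''(x)}{V'(x)}\le1-\eta_V(x)\le1-\gamma<1\quad\text{a.e.}$$
In the models of Theorem 11, the bound $1-\gamma$ is attained on $(0,x_0)$, for any prescribed $\gamma\in(0,1)$. The limiting case is the logarithm, the utility of the growth-optimal investor of Kelly (1956).

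Before dividends, the expected growth rate of $\log X$ is
$$R(x,u)=c(u)+\beta E[\log\theta(x,u,Y)].$$
We call $u'$ a *Kelly retention* at $x$ if it maximizes $R(x,\cdot)$ over $U$ and $R(x,u')>-\infty$.

**Proposition 14** *Suppose that $V$ is finite and that $(u,L)$ is an optimal strategy. Then, $dt\,dP$-a.e. on $\{X_t>0\}$, every Kelly retention $u'$ at $X_t$ satisfies*
$$f(aX_t,y\wedge u_t)\ge f(aX_t,y\wedge u')\quad\text{for }G\text{-a.e. }y .$$

**PROOF.** Apply Lemma 5 to $V$, with $M=xe^{\bar cT}$, and let $T\to\infty$. Optimality gives $D_V(X_t,u_t)=0$, $dt\,dP$-a.e.

Now fix $x>0$, a level $u$ with $D_V(x,u)=0$, and a Kelly retention $u'$ at $x$. Only the case $u<u'$ needs a proof. Write $\theta=\theta(x,u,Y)$, $\theta'=\theta(x,u',Y)$ and $\Phi=\phi_V(x)V(x)$. Since $R(x,u')>-\infty$, we have $0<\theta'\le\theta$ a.s., and both logarithms are integrable.

By (8), $\phi_V$ is non decreasing. So (6) gives $zV'(z)\le\phi_V(z)V(z)<\Phi$ for a.e. $z<x$. Therefore
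$$V(x\theta)-V(x\theta')\le\Phi\log(\theta/\theta'),$$
with strict inequality unless $\theta=\theta'$. It follows that
$$\begin{aligned}0\le D_V(x,u')-D_V(x,u)&=\beta E[V(x\theta)-V(x\theta')]-\big(c(u')-c(u)\big)\Phi\\&\le\Phi\big(R(x,u)-R(x,u')\big)\le0 .\end{aligned}$$
Hence $\theta=\theta'>0$ a.s., and the two retained claims coincide. ∎

Theorem 12 also determines the choices on which all companies of the model agree. For concave utilities, the answer would be the increasing concave order. Here it is the increasing convex order of the logarithms.

**Proposition 15** *Let $Z_1$ and $Z_2$ be random variables with values in a compact subset of $\mathbb R_+^*$. The following are equivalent:*

*(i) $E[V(Z_1)]\le E[V(Z_2)]$ for every finite value function $V$;*

*(ii) $E[g(\log Z_1)]\le E[g(\log Z_2)]$ for every non decreasing convex $g:\mathbb R\to\mathbb R$.*

**PROOF.** By Theorem 7, $t\mapsto V(e^t)$ is non decreasing and convex. So (ii) implies (i).

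If (i) holds, then by Theorem 12 it holds for every $v\in\mathcal V$. To prove (ii), we may suppose that $g$ is Lipschitz, since only its values on a compact interval matter. For small $\varepsilon>0$ and every $A>0$, the function
$$v(x)=x+A\exp\big(\varepsilon g(\log x)\big)$$
belongs to $\mathcal V$. Dividing the inequality by $A$ and letting $A\to\infty$ gives $E[e^{\varepsilon g(\log Z_1)}]\le E[e^{\varepsilon g(\log Z_2)}]$. Subtract $1$, divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

In particular, let $Z$ be a bounded gamble with $x+Z$ positive and bounded away from $0$. Every company with reserve $x$ and finite value weakly prefers to take it if and only if
$$E[\log(1+Z/x)]\ge0 .$$
This is the acceptance rule of Foster, Hart (2009), who derived it from the avoidance of bankruptcy.
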